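# High-accuracy log-concave sampling on a fixed query budget needs a power of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-conditioned log-concave distribution on $\mathbb R^d$ can be sampled to constant total variation error with $d^{o(1)}$ value and gradient queries. The high-accuracy samplers in the literature, whose cost is polylogarithmic in the inverse error $1/\varepsilon$, all pay a power of $d$. We prove that such a power is unavoidable when the number of queries is bounded in the worst case or in a sufficiently high moment.

For every fixed integer $D\ge1$ and $0<\beta\le 1/(30D2^D)$, reaching error $\varepsilon=\exp(-d^\beta)$ takes $\log^{D/2-o(1)}(1/\varepsilon)$ queries in the worst case. This holds at condition number 2, with a known mode and a 2-warm start. Hence a budget of $O(d^\delta\log^a(d/\varepsilon))$ queries forces $\delta\ge 1/(480(a+1)4^a)$. The proof extracts exponentially accurate moment identities from an arbitrary sampler and shows that its query points must realize almost every multiscale pattern of distances.

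## 1 Introduction

We consider sampling from a density proportional to $e^{-f}$ on $\mathbb R^d$, where $f$ is strongly convex, smooth, and accessible through its values and gradients. A sampler is *high-accuracy* if its cost is polylogarithmic in $1/\varepsilon$, where $\varepsilon$ is the total variation error. Such guarantees matter in differential privacy and rare-event estimation, where the tolerated error can be exponentially small.

At constant condition number, the dimension dependence of high-accuracy samplers has fallen from $d^{1/2}$ [FYC23, AC24] to $d^{1/3}$ [CCRZ26], to $d^{1/4}$ from a warm start [CCLZ26a], and to $d^{1/5}$ [CCLZ26b]. At constant error the power of $d$ has disappeared: $d^{o(1)}$ queries suffice [Ope26], and the complexity is $\exp((\log d)^{1/2+o(1)})$ [ZW26]. In optimization, and for Gaussian targets [CdD+24], high accuracy costs only a further factor of $\log(1/\varepsilon)$. One might therefore expect a sampler that makes $d^{o(1)}\operatorname{polylog}(1/\varepsilon)$ queries.

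Zhou, Wang and Sugiyama [ZWS25] raised the question of lower bounds when both the dimension and the accuracy are high. They state a bound of $\widetilde\Omega(d)$ rounds at $\varepsilon=c^d$, which is nearly linear in $\log(1/\varepsilon)$. To our knowledge, no lower bound for general samplers with exact values and gradients grows faster than linearly in $\log(1/\varepsilon)$, and none excludes the sampler just described. This paper excludes it.

**Lower bound in the accuracy.** For every fixed $D$ there is a $\beta>0$ such that error $\varepsilon=\exp(-d^\beta)$ requires $\log^{D/2-o(1)}(1/\varepsilon)$ queries in the worst case (Theorem 4.1). The sampler may be randomized and fully adaptive, and its computation is unrestricted.

**Lower bound in the dimension.** A worst-case budget of $O(d^\delta\log^a(d/\varepsilon))$ queries is possible only if $\delta\ge 1/(480(a+1)4^a)$ (Corollary 5.1). Together with [Ope26], this shows that no procedure boosts low-accuracy samplers to high accuracy with worst-case overhead $\operatorname{polylog}(d/\varepsilon)$.

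| Regime | Upper bound | Earlier lower bound | Our lower bound |
|---|---|---|---|
| $\varepsilon=1/10$ | $e^{(\log d)^{1/2+o(1)}}$ [ZW26] | $e^{(\log d)^{1/2+o(1)}}$ [ZW26] | – |
| $\varepsilon=e^{-d^\beta}$, $\beta\le\frac1{30D2^D}$ | $d^{1/5}\operatorname{polylog}(d/\varepsilon)$ in expectation [CCLZ26b] | $\Omega(\log(1/\varepsilon))$ [ZS26a] | $\log^{D/2-o(1)}(1/\varepsilon)$ in the worst case |

*Table 1: Query complexity at constant condition number.*

**Comparison to adaptive complexity.** With enough queries per round, $O(\log(d/\varepsilon))$ rounds suffice [ZS25]. With polynomially many, $\Omega(\log d)$ rounds are necessary [Dog26]. Our result constrains the width: a sampler that always stops within $\operatorname{polylog}(d/\varepsilon)$ rounds needs $d^{\Omega(1)}$ queries per round at some accuracies.

**Scope.** The results extend to a random number of queries with a bounded moment of sufficiently high constant order (Theorem 5.2). They do not cover a bound on the expectation alone. The exponents are small, and we do not claim that they are optimal. A superpolynomially small error is needed, because the sampler of [ZW26] still makes $d^{o(1)}$ queries at $\varepsilon=1/\operatorname{poly}(d)$.

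## 2 Preliminaries

**Distribution and function class.** Let $\mathcal F_d$ consist of all $f\in C^2(\mathbb R^d)$ with $I\preceq\nabla^2f\preceq2I$ and $\nabla f(0)=0$. Write $\pi_f\propto e^{-f}$.

**Oracle and algorithm class.** A query at $x$ returns $(f(x),\nabla f(x))$. A sampler receives an initial point and an independent random seed. Each query, and the output, is a measurable function of these and of the earlier answers. These functions may depend on $d$ and $\varepsilon$, and are defined for all answer sequences.

**Initialization and measure of the output.** A law $\rho_0$ is *2-warm* if $\rho_0\le2\pi_f$. The sampler sees one draw from $\rho_0$ but is not told $\rho_0$. It is *$\varepsilon$-accurate* if, for every $f\in\mathcal F_d$ and every 2-warm $\rho_0$, its output law is within $\varepsilon$ of $\pi_f$ in total variation. A sampler that starts from the mode is a special case, since it can ignore the initial point.

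**Notion of complexity.** $\mathsf{Comp}(d,\varepsilon)$ is the least $n$ such that some $\varepsilon$-accurate sampler makes at most $n$ queries on every run.

**Notation.** We write $|x|$ for the Euclidean norm and $x\cdot y$ for the dot product, extended *bilinearly* to $\mathbb C^d$. The functional $\mathrm{ev}_y$ evaluates a function at $y$. The norm $\|h\|_{C^6}$ is the supremum of $|\partial_{u_1}\cdots\partial_{u_j}h(y)|$ over $y$, $0\le j\le6$ and unit vectors $u_i$. For a linear functional $\Lambda$, put
$$\|\Lambda\|_*=\sup\{|\Lambda(h)|:\ h\text{ smooth and complex-valued},\ \|h\|_{C^6}\le1\}.$$
Constants $C$ never depend on $d$, on the number of queries, or on the sampler.

## 3 Technical overview

### 3.1 Existing techniques

Round lower bounds hide information behind a chain whose links are revealed one round at a time [ZWS25, Dog26]. Gaussian lower bounds analyze matrix-vector queries [CdD+24, ZS26a]. They cannot exceed $O(\log(d/\varepsilon))$ at constant condition number.

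The closest works are those of Zhou and Suzuki [ZS26b] and Zou and Wang [ZW26]. They perturb a quadratic by layers of Gaussian random fields, separated by gates, and force a binary tree of queries at decreasing distances. We share their use of Gaussian fields, exponential tilting, sequential conditioning and branching across scales. The rank–trace argument behind Lemma 4.3 appears in [ZW26, Section 3.2] and is a relative of Vybíral's variant of the Schur product theorem [Vyb20].

### 3.2 Technical challenges and our methods

There are two obstacles.

1. With $d^{o(1)}$ queries, a sampler can already be accurate to any inverse power of $d$. The defect we seek is much smaller than the errors made in concentration arguments.
2. A sampler can place a few queries at random and be correct on average. We need constraints that hold on individual runs.

To address the first, we start from an exact formula. We use one Gaussian field, with no gates, whose only role is to make the answers noisy. The likelihood ratio for a perturbation $h$ of the field is an average of $e^{W(h)}$, where $W$ is a random complex combination of values and gradients at the query points. Accuracy forces all low-order moments of
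$$\Xi=W+\mathrm{ev}_{\text{output}}-\mathrm{ev}_{\text{start}}$$
to be at most a power of $\varepsilon$, up to polynomial factors. We may therefore combine these moments with exponentially large coefficients. This produces tests that resolve distances to relative precision about $1/\log(1/\varepsilon)$. We make approximations only after this amplification.

To address the second, we show that each test statistic is nearly real. The identity for its square then shows that it is close to 1 on most runs.

Our tests are indexed by trees, like the order conditions for Runge–Kutta methods [But63]. If the sampler moves far from its start, a statistic can be close to 1 only when the query points contain a copy of the tree with prescribed edge lengths. With $D$ scales and $k$ possible lengths per scale, realizing most patterns takes about $k^{D/2}$ points.

## 4 Lower bound for strongly log-concave sampling

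**Theorem 4.1 (Lower bound for high-accuracy samplers).** *Fix an integer $D\ge1$ and $0<\beta\le1/(30D2^D)$. Let $\varepsilon=\exp(-d^\beta)$. Then, as $d\to\infty$,*
$$\mathsf{Comp}(d,\varepsilon)\ \ge\ d^{\beta D/2-o(1)}=\log^{D/2-o(1)}(1/\varepsilon).$$

Fix $0<\alpha<\beta$ and put
$$k=\lceil d^\alpha\rceil,\qquad n=\lfloor k^{D/2}/\log d\rfloor,\qquad m=2^D-1 .$$
Throughout this section $d$ is large, so that $n\le\sqrt d$. We suppose that an $\varepsilon$-accurate sampler makes exactly $n$ queries, adding dummy queries if necessary, and derive a contradiction. Letting $\alpha\uparrow\beta$ then proves the theorem.

### 4.1 Construction of hardness potentials

Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals 1 on $[1/2,1]$ and is supported in $[1/4,2]$. For $g\in C^2(\mathbb R^d)$ define
$$\sigma(x)=\vartheta\Big(\frac{|x|}{\sqrt d}\Big)\frac{x}{\sqrt d},\qquad f_g(x)=\tfrac34|x|^2+g(\sigma(x)),\qquad [g]=\sup_{|y|\le2}\big(|\nabla g(y)|+\|\nabla^2g(y)\|_{\rm op}\big).$$
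The map $\sigma$ vanishes near 0, and its first two derivatives have norms $O(d^{-1/2})$ and $O(d^{-1})$. So there is an absolute constant $c_0>0$ such that $[g]\le2c_0d$ implies $f_g\in\mathcal F_d$.

Let $N$ be the centered Gaussian field on $\mathbb R^d$ with the Matérn covariance
$$K(y,z)=\eta^2d\int_0^\infty\tau^3e^{-\tau}e^{-|y-z|^2/(8\tau)}\,d\tau ,$$
where $\eta>0$ is a small absolute constant. The next two lemmas are proved in Appendix A.

**Lemma 4.2 (Regularity).** *The field $N$ has a $C^2$ version. With probability at least $1-e^{-d}$, we have $[N-K(y,\cdot)]\le c_0d$ for every $y$.*

A *query functional* on points $y_1,\dots,y_t$ has the form
$$\Lambda(h)=\sum_{s\le t}\big(a_sh(y_s)+v_s\cdot\nabla h(y_s)\big).$$
Real query functionals carry the inner product $\langle\Lambda,\Lambda'\rangle=(\Lambda\otimes\Lambda')K$. For fixed functionals this is the covariance of $\Lambda(N)$ and $\Lambda'(N)$. We write $\|\Lambda\|$ for the associated norm, and for its Hermitian extension to complex coefficients.

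**Lemma 4.3 (Comparison of norms).** *For every $t\ge1$, every query functional on $t$ points satisfies*
$$\|\Lambda\|_*\le Ct^4d^{-1/2}\|\Lambda\|.$$

No separation between the points is assumed. The lemma also shows that the values and gradients of $N$ at distinct points have a nondegenerate joint law.

**The reference run.** Draw $X_0\sim\mathcal N(0,\frac23I)$ independently of $N$, and put
$$Y_0=\sigma(X_0),\qquad G=N-K(Y_0,\cdot).$$
Run the sampler on $f_G$ from $X_0$. Call its output $X$, and put $Y=\sigma(X)$.

This is the standard planting construction. By the Cameron–Martin formula, the law of $N-K(y,\cdot)$ has density $g\mapsto e^{-g(y)-K(y,y)/2}$ with respect to the law of $N$. Since $K(y,y)$ is constant,
$$\text{conditionally on }G,\qquad X_0\sim\pi_{f_G}.\tag{1}$$
Call $G$ *good* if $[G]\le c_0d$. By Lemma 4.2, this has probability at least $1-e^{-d}$.

### 4.2 Characterization of the run

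When the sampler queries $x_t$, we reveal $N$ and $\nabla N$ at $y_t=\sigma(x_t)$. Together with $X_0$, this determines the oracle's answer. If $\sigma(x_t)$ has already been revealed, we instead take $y_t$ to be a new point chosen by a fixed rule. Thus $y_1,\dots,y_n$ are distinct.

Let $\mathcal J_t$ be the space of real query functionals on $y_1,\dots,y_t$. Let $\mathcal K_t$ be the orthogonal complement of $\mathcal J_{t-1}$ in $\mathcal J_t$. It has dimension $d+1$ and is determined before the $t$-th answer. For an orthonormal basis $(e_l)$ of $\mathcal K_t$, put
$$S_t=\sum_le_l(N)\,e_l .$$
By Gaussian conditioning, $S_t$ is a standard Gaussian vector in $\mathcal K_t$, given $X_0$, the seed and the earlier revealed data. After the run, draw further independent standard Gaussian vectors $S_t'\in\mathcal K_t$. Define
$$W=\sum_{t\le n}(S_t+\mathrm iS_t'),\qquad \Xi=W+\mathrm{ev}_Y-\mathrm{ev}_{Y_0}.$$
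The variable $\|W\|^2$ is chi-squared with $2n(d+1)$ degrees of freedom. So Lemma 4.3 gives
$$\|W\|_*+2\le n^5\,\Gamma\tag{2}$$
for a random variable $\Gamma$ that is sub-Gaussian with absolute constants.

**Lemma 4.4 (Accuracy forces small moments).** *For $p\ge1$, measurable complex $\varphi$ with $|\varphi|\le1$, and smooth complex $h_1,\dots,h_p$,*
$$\Big|\mathbb E\Big[\varphi(Y)\prod_{l\le p}\Xi(h_l)\Big]\Big|\le C_p\,n^{5p}\,\varepsilon^{1/(p+1)}\prod_{l\le p}\|h_l\|_{C^6}.$$

*Proof.* By multilinearity, we may assume that all functions are real and $\|h_l\|_{C^6}\le1$.

Let $h$ be real with $\|h\|_{C^6}\le1$. Let $Y^h$ be the image under $\sigma$ of the output when the sampler is run on $f_{G+h}$ from $X_0$. If $G$ is good, then $f_{G+h}\in\mathcal F_d$. By (1), reweighting the conditional law of $X_0$ by $e^{-h(Y_0)}$ gives $\pi_{f_{G+h}}$. Applying accuracy to the test function $(e^h\varphi)\circ\sigma$ yields
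$$\Big|\mathbb E\big[e^{h(Y^h)-h(Y_0)}\varphi(Y^h)\big]-\mathbb E\varphi(Y_0)\Big|\le2e^2(\varepsilon+e^{-d})\le C\varepsilon .$$

In the perturbed run, the revealed data come from $N+h$. Given $X_0$ and the seed, their density is a product of conditional Gaussian densities. This product equals the joint Gaussian density for the fixed points $y_1,\dots,y_n$ that the data determine. The likelihood ratio with respect to the reference run is therefore
$$\exp\sum_l\Big(e_l(N)e_l(h)-\tfrac12e_l(h)^2\Big)=\mathbb E\big[e^{W(h)}\mid\text{run}\big],$$
where $(e_l)$ is now an orthonormal basis of $\mathcal J_n$. Hence
$$\big|\mathbb E[\varphi(Y)e^{\Xi(h)}]-\mathbb E\varphi(Y_0)\big|\le C\varepsilon .$$

Put $\theta=\varepsilon^{1/(p+1)}/(pn^5)$. Apply the last bound to $h=\theta\sum_{l\in B}h_l$ for each $B\subseteq\{1,\dots,p\}$, and sum with signs $(-1)^{p-|B|}$. The terms $\mathbb E\varphi(Y_0)$ cancel, leaving
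$$\Big|\mathbb E\Big[\varphi(Y)\prod_l\frac{e^{\theta\Xi(h_l)}-1}{\theta}\Big]\Big|\le C2^p\varepsilon\,\theta^{-p}.$$
With $Z=n^5\Gamma$, the product differs from $\prod_l\Xi(h_l)$ by at most $p\theta Z^{p+1}e^{p\theta Z}$. Since $p\theta Z\le\Gamma$, both errors are at most $C_pn^{5p}\varepsilon^{1/(p+1)}$ in expectation. ∎

The next lemma does not use accuracy.

**Lemma 4.5 (Approximation by null directions).** *There are random real numbers $\lambda_{ts}$ and random vectors $w_t\in\mathbb C^d$ such that the functional*
$$\widehat W(h)=\sum_{s\le t\le n}\lambda_{ts}\,w_t\cdot\nabla h(y_s)$$
*satisfies $(\mathbb E\|W-\widehat W\|_*^p)^{1/p}\le C_pn^5d^{-1/2}$ for every $p\ge2$, and:*

1. *$w_t\cdot w_{t'}=0$ for all $t,t'$, including $t=t'$;*
2. *$w_t\cdot y_s=0$ for $s\le t$;*
3. *$w_t\cdot z$ is real for $z\in\{Y_0,Y,y_1,\dots,y_n\}$.*

*Proof.* Write $K(y,z)=\kappa(|y-z|^2)$ and $K_1(y,z)=-2\kappa'(|y-z|^2)$. If $u\perp y-z$, then for every $v$,
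$$\operatorname{Cov}(\partial_uN(y),N(z))=0,\qquad\operatorname{Cov}(\partial_uN(y),\partial_vN(z))=(u\cdot v)K_1(y,z).\tag{3}$$
The kernel $K_1$ is a mixture of Gaussian kernels, so it is strictly positive definite. Gram–Schmidt gives coefficients $\lambda_{ts}$, determined by $y_1,\dots,y_t$, such that
$$\sum_{s\le t}\lambda_{ts}K_1(y_s,y_r)=0\quad(r<t),\qquad\sum_{s,r\le t}\lambda_{ts}\lambda_{tr}K_1(y_s,y_r)=1.$$
Put $\Lambda_t[u](h)=\sum_{s\le t}\lambda_{ts}\,u\cdot\nabla h(y_s)$. Let $V$ be any subspace containing $y_1,\dots,y_t$. By (3), the map $u\mapsto\Lambda_t[u]$ is an isometry from $V^\perp$ onto a subspace of $\mathcal K_t$ of codimension $\dim V+1$.

Define $\xi_t$ successively. Take $V=\operatorname{span}(y_1,\dots,y_t,\xi_1,\dots,\xi_{t-1})$, and let $\Lambda_t[\xi_t]$, with $\xi_t\in V^\perp$, be the orthogonal projection of $S_t$ onto $\Lambda_t[V^\perp]$. After the run, define $\xi_t'$ from $S_t'$ in the same way, using
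$$V=\operatorname{span}(Y_0,Y,y_1,\dots,y_n,\xi_1,\dots,\xi_n,\xi_1',\dots,\xi_{t-1}').$$
In both cases $V$ is determined before the Gaussian vector is drawn, and $\dim V\le3n+1$. So $\xi_t$ and $\xi_t'$ are conditionally standard Gaussian in dimension at least $d-3n-1$. The discarded components are standard Gaussian in dimension at most $3n+2$.

Set
$$w_t=\sqrt d\,\big(\xi_t/|\xi_t|+\mathrm i\,\xi_t'/|\xi_t'|\big).$$
The vectors $\xi_1,\dots,\xi_n,\xi_1',\dots,\xi_n'$ are mutually orthogonal, and properties 1–3 follow from the choices of $V$.

Rescaling changes each $\xi_t$ and $\xi_t'$ by at most $C_p$ in $L^p$, and each discarded component has $L^p$ norm at most $C_p\sqrt n$. The spaces $\mathcal K_t$ are orthogonal, so $\|W-\widehat W\|$ has $L^p$ norm at most $C_pn$. Lemma 4.3 completes the proof. ∎

### 4.3 The tree test

Let $\mathcal T_0$ be a single vertex. To obtain $\mathcal T_j$, join the roots of two copies of $\mathcal T_{j-1}$ by an edge of *level* $j$, and keep the first root as the root. Then $\mathcal T_D$ has depth $D$, with $m$ edges and $m$ non-root vertices.

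Put $r_j=k^{j-D-1}$ for $0\le j\le D$. A *pattern* is a vector $b\in\{1,\dots,k\}^D$. It assigns to level $j$ the band
$$I_j=[\,r_j+(b_j-1)r_{j-1},\ r_j+b_jr_{j-1}\,]\subseteq[r_j,2r_j].$$
An *embedding* of $\mathcal T_j$ in a set $A$ is a map from its vertices to $A$ under which the length of every edge lies in the band of its level. We say that $A$ *realizes* $b$ if $\mathcal T_D$ has an embedding in $A$.

**Lemma 4.6 (Small sets realize few patterns).** *For $k\ge16$, a finite set $A\subset\mathbb R^d$ realizes a uniformly random pattern with probability at most $|A|(35/\sqrt k)^D$.*

*Proof.* Let $A_j$ be the set of images of the root under embeddings of $\mathcal T_j$. It depends only on $b_1,\dots,b_j$, and $A_0=A$. Every point of $A_j$ lies in $A_{j-1}$ and has a partner in $A_{j-1}$ at a distance in $I_j$.

Let $M_j$ be the least number of closed balls of radius $8r_j$ that cover $A_j$. Condition on $b_1,\dots,b_{j-1}$ and fix a smallest cover of $A_{j-1}$. Call a ball of this cover *crowded* if at least $\sqrt k$ of the centers lie within $3r_j$ of its center.

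Choose a maximal family of crowded balls whose centers are more than $6r_j$ apart. It has at most $M_{j-1}/\sqrt k$ members. The balls of radius $8r_j$ about their centers cover all crowded balls.

Now suppose that an uncrowded ball contains a point of $A_j$. The partner of that point lies in a ball whose center is within $2r_j+16r_{j-1}\le3r_j$ of the first center. There are fewer than $\sqrt k$ such balls. For each of them, the distances between points of the two balls lie in an interval of length $32r_{j-1}$, which meets at most 34 bands. So an uncrowded ball meets $A_j$ with probability at most $34/\sqrt k$.

Thus $\mathbb EM_j\le(35/\sqrt k)\,\mathbb EM_{j-1}$. Finally, $M_0\le|A|$, and $A$ realizes $b$ only if $M_D\ge1$. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Given a pattern, define
$$F_j(y,z)=\chi\big(k|y-z|/r_j-k-b_j+1\big),\qquad T\big((z_v)_{v\in\mathcal T_D}\big)=\prod_{\text{edges }uv}F_{\operatorname{level}(uv)}(z_u,z_v).$$
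The factor $F_j$ equals 1 at distances below $I_j$ and 0 at distances above $I_j$. For a functional $\Lambda$, the notation $\Lambda^{\otimes m}T$ means that the root variable is set to $Y$ and $\Lambda$ is applied in each other variable.

**Lemma 4.7 (Support of the test).** *The statistic $\widehat\Theta=(\mathrm{ev}_{Y_0}-\widehat W)^{\otimes m}T$ is real. It is zero if $|Y-Y_0|>2D/k$ and the set $\{Y,y_1,\dots,y_n\}$ does not realize $b$.*

*Proof.* Expand the tensor product into terms with real coefficients. In each term, a non-root vertex is either placed at $Y_0$, or placed at some $y_s$ and differentiated along some $w_t$ with $t\ge s$. By Leibniz's rule, each derivative falls on one incident edge.

Write an edge factor as $F(|y-z|^2)$. Suppose that both endpoints differentiate it, with indices $s\le t$ and $s'\le t'$. The result is
$$-2F'\,(w_t\cdot w_{t'})-4F''\,\big(w_t\cdot(y_s-y_{s'})\big)\big(w_{t'}\cdot(y_s-y_{s'})\big).$$
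The first summand vanishes by property 1 of Lemma 4.5. The second vanishes by property 2, applied to the larger of $t$ and $t'$. So in every nonzero term, each edge receives at most one derivative. A once-differentiated edge contributes $2F'\,w_t\cdot(y-z)$, which is real by property 3. Hence $\widehat\Theta$ is real.

Now let $|Y-Y_0|>2D/k$. If a vertex is placed at $Y_0$, then some edge on its path to the root is longer than $2/k$, and the term vanishes. Each remaining nonzero term has $m$ derivatives on $m$ edges, so every edge is differentiated exactly once. Every edge length must then lie in its band, which gives an embedding. ∎

Let $\|T\|_{\rm mix}$ be the supremum norm of all derivatives of $T$ along unit vectors, of order at most six in each non-root variable. Applying functionals one variable at a time gives
$$|(\Lambda_1\otimes\dots\otimes\Lambda_m)T|\le\|T\|_{\rm mix}\prod_l\|\Lambda_l\|_*.\tag{4}$$
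The same holds for any smooth function in place of $T$. To use Lemma 4.4 we must separate the variables of $T$. The next lemma, proved in Appendix A, does this.

**Lemma 4.8 (Separation of variables).** *Put $L=\lceil d^{(\alpha+\beta)/2}\rceil$. Uniformly over patterns, $\|T\|_{\rm mix}\le Ck^{6m(D+1)}$. Moreover, there is a real function*
$$\widetilde T(z)=\int\prod_ve^{\mathrm i\omega_v\cdot z_v}\,\mu(d\omega),$$
*with $\mu$ a signed measure, such that*
$$\|T-\widetilde T\|_{\rm mix}=d^{-\omega(1)},\qquad\int\prod_v(1+|\omega_v|)^6\,d|\mu|\le6^{mL}d^{C}.$$

### 4.4 Proof of Theorem 4.1

For a fixed pattern, put
$$\Theta=(\mathrm{ev}_{Y_0}-W)^{\otimes m}\widetilde T=(\mathrm{ev}_Y-\Xi)^{\otimes m}\widetilde T.$$
All estimates below are uniform over patterns.

**The second-moment identity.** Let $c=\widetilde T(Y,\dots,Y)$. This is real and equals $1+o(1)$ uniformly, because $T(Y,\dots,Y)=1$. Expand the second expression for $\Theta$ and insert the representation from Lemma 4.8. Every term of $\Theta-c$ contains at least one factor $\Xi$. Hence $(\Theta-c)^2$ is a sum of at most $4^m$ integrals against $\mu\otimes\mu$ of expressions
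$$\varphi(Y)\prod_{l\le p}\Xi(h_l).$$
Here $|\varphi|=1$, $2\le p\le2m$, and each $h_l$ is one of the plane waves $z\mapsto e^{\mathrm i\omega_v\cdot z}$. Lemma 4.4 gives
$$\big|\mathbb E(\Theta-c)^2\big|\le Cn^{10m}\,6^{2mL}d^{C}\,\varepsilon^{1/(2m+1)}=o(1),\tag{5}$$
since $L=o(d^\beta)$ and $\varepsilon=\exp(-d^\beta)$.

**The statistic is nearly real.** Replace $\widetilde T$ by $T$, and then replace the $m$ copies of $W$ by $\widehat W$ one at a time. By (2), (4), Lemma 4.5 and Hölder's inequality,
$$\big(\mathbb E|\Theta-\widehat\Theta|^2\big)^{1/2}\le Cn^{5m}\big(d^{-\omega(1)}+k^{6m(D+1)}d^{-1/2}\big)\le Ck^{15mD}d^{-1/2}=o(1).\tag{6}$$
Here we used $n\le k^{D/2}$ and $15mD\alpha<1/2$.

Since $\widehat\Theta$ is real, (6) gives $\mathbb E(\operatorname{Im}\Theta)^2=o(1)$. The real part of $(\Theta-c)^2$ is $(\operatorname{Re}\Theta-c)^2-(\operatorname{Im}\Theta)^2$, so (5) gives $\mathbb E(\operatorname{Re}\Theta-c)^2=o(1)$. Using (6) once more,
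$$\mathbb P(\widehat\Theta=0)\le\mathbb E(\widehat\Theta-1)^2=o(1).$$

**The sampler does not move.** Average over a uniformly random pattern, independent of the run. Lemmas 4.6 and 4.7 give
$$\mathbb P\big(|Y-Y_0|>2D/k\big)\le o(1)+(n+1)(35/\sqrt k)^D=o(1).$$
By (1) and accuracy, the law of $X$ is within $\varepsilon+e^{-d}$ of the law $\mathcal N(0,\frac23I)$ of $X_0$. So with probability $1-o(1)$, both points lie in the shell where $\sigma(x)=x/\sqrt d$. Therefore
$$\mathbb P\big(|X-X_0|\ge\sqrt d/18\big)=o(1).\tag{7}$$

**Initial condition.** We now show that the sampler must move. Condition on a good $G$, so that $f_G\in\mathcal F_d$ and $X_0\sim\pi=\pi_{f_G}$.

Since $\nabla^2f_G\preceq2I$, the conditional density of any coordinate given the others is at most 1. The same then holds for its marginal density. If $\zeta_i$ is the median of coordinate $i$, it follows that $\pi(x_i\ge\zeta_i+\frac14)\ge\frac14$. The law $\pi(\cdot\mid x_i\le\zeta_i)$ is 2-warm, so accuracy from this start gives
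$$\mathbb P\big(X_i-X_{0,i}\ge\tfrac14\mid G\big)\ge\tfrac12\big(\tfrac14-\varepsilon\big)\ge\tfrac1{10}.$$
The fraction of coordinates that move by at least $1/4$ thus has mean at least $1/10$. It is therefore at least $1/20$ with probability at least $1/20$. On that event $|X-X_0|\ge\sqrt d/18$, which contradicts (7). ∎

## 5 Lower bounds for high-accuracy and parallel samplers

**Corollary 5.1 (Dimension dependence).** *Let $a\ge0$ and $\delta(a)=1/(480(a+1)4^a)$.*

1. *If $\mathsf{Comp}(d,\varepsilon)=O(d^\delta\log^a(d/\varepsilon))$ for all $d$ and all $\varepsilon\le1/10$, then $\delta\ge\delta(a)$.*
2. *There is a $\beta>0$ such that, at $\varepsilon=\exp(-d^\beta)$, an $\varepsilon$-accurate sampler that always stops within $O(\log^a(d/\varepsilon))$ rounds needs at least $d^{\delta(a)-o(1)}$ queries per round in the worst case.*

*Proof.* Take $D=\lceil2a\rceil+1$ and $\beta=1/(30D2^D)$. Then $D/2-a\ge1/2$. At $\varepsilon=\exp(-d^\beta)$, Theorem 4.1 gives
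$$\mathsf{Comp}(d,\varepsilon)/\log^a(d/\varepsilon)\ge d^{\beta/2-o(1)}.$$
Since $D\le2a+2$, we have $\beta/2\ge\delta(a)$. This proves part 1. Part 2 follows because the number of queries is at most the number of rounds times the width. ∎

Many samplers make a random number of queries, for instance through rejection steps. The bound survives if this number has a bounded moment of high enough order, as is the case for exponential tails.

**Theorem 5.2 (Random budgets).** *Let $D,\beta,\varepsilon$ be as in Theorem 4.1, and fix $0<\nu<\beta D/2$. There is a $q=q(D,\beta,\nu)$ such that the following holds for all large $d$. If an $\varepsilon$-accurate sampler makes a random number $Q_f$ of queries on $f$ when started from $\pi_f$, then*
$$\sup_{f\in\mathcal F_d}\big(\mathbb EQ_f^q\big)^{1/q}>d^{\beta D/2-\nu}.$$

Taking $\nu=\beta/4$ shows that part 1 of Corollary 5.1 holds for bounds on a moment of order $q(a)$, with $\delta(a)/2$ in place of $\delta(a)$.

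*Proof.* Suppose that the supremum is at most $\bar n=d^{\beta D/2-\nu}$. Choose $\alpha$ so close to $\beta$ that the number $n$ of Section 4 satisfies $n\ge\bar nd^{\nu/2}$.

Stop the sampler after $n^*=\lceil\bar n\varepsilon^{-1/q}\rceil$ queries. By Markov's inequality it remains $3\varepsilon$-accurate, and the factor 3 affects only constants. Pad short runs to length $n$. The number $Q\in[n,n^*]$ of queries in the reference run is then a bounded stopping time.

Define $W$ by summing over $t\le Q$. A union bound over the chi-squared partial sums gives (2) with $Q$ in place of $n$. The likelihood ratio formula holds by optional stopping. So Lemma 4.4 holds with $n^*$ in place of $n$, and the conclusion of (5) holds once $q\ge10m(4m+2)$.

Long runs contribute little. By (1) and the moment assumption,
$$\mathbb E[Q^{20m};\,Q>n]\le n^{20m}d^{-\nu q/2}+e^{-d}(n^*)^{20m}.$$
Also $|\Theta|\le d^C(Q^5\Gamma)^m$, with $C$ independent of $q$. For large $q$, Cauchy–Schwarz therefore gives $\mathbb E[|\Theta|^2;\,Q>n]=o(1)$.

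On $\{Q=n\}$, the run agrees with that of the sampler stopped after $n$ queries. Lemmas 4.5 and 4.7 and estimate (6) do not use accuracy, so they apply to this stopped sampler. Use its statistic $\widehat\Theta$ on $\{Q=n\}$, and set $\widehat\Theta=0$ on $\{Q>n\}$. Then $\widehat\Theta$ satisfies both conclusions of Lemma 4.7, and $\mathbb E|\Theta-\widehat\Theta|^2=o(1)$. The rest of Section 4.4 gives the same contradiction. ∎

## 6 Conclusions and future work

For well-conditioned log-concave targets, no fixed power of $\log(1/\varepsilon)$ can be combined with a subpolynomial dependence on $d$ in a worst-case query bound. Any bound of the form $d^\delta\log^a(d/\varepsilon)$ must have $a\ge(\frac12-o(1))\log_2(1/\delta)$ as $\delta\to0$.

We have not determined whether this logarithmic growth is the true trade-off. We also do not know whether the obstruction persists when only the expected number of queries is bounded, since rare and very long runs could then dominate the moments in our proof.

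## Appendix A. Useful tools

### A.1 Proof of Lemma 4.2

The kernel $e^{-|y-z|^2/(8\tau)}$ has spectral measure $\mathcal N(0,I/(4\tau))$. So a derivative of $N$ of order $j\le3$ along unit vectors has variance at most
$$C\eta^2d\int_0^\infty\tau^{3-j}e^{-\tau}\,d\tau\le C\eta^2d,$$
with $C$ independent of $\eta$. The derivatives of order at most two are therefore Lipschitz in $L^2$, and Kolmogorov's criterion gives a $C^2$ version.

For $j=1,2$, consider the process $(y,u)\mapsto\partial_u^jN(y)$ on $\{|y|\le2,\ |u|=1\}\subset\mathbb R^{2d}$. Its standard deviation and its $L^2$-Lipschitz constant are at most $C\eta\sqrt d$. Dudley's bound and the Borell–TIS inequality [AT07] give $[N]\le C\eta d$ with probability at least $1-e^{-d}$.

By Cauchy–Schwarz, the variance bounds also give $[K(y,\cdot)]\le C\eta^2d$ for every $y$. It remains to take $\eta$ small. ∎

### A.2 Proof of Lemma 4.3

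Splitting into real and imaginary parts, we may assume that $\Lambda$ and $h$ are real. Let $U$ be a nonzero subspace of dimension $r\le2t$ containing all the points $y_s$ and directions $v_s$. Then $\Lambda(h)$ depends only on $h|_U$.

Let $\Delta$ be the Laplacian on $U$, and put $g=(1-\Delta)^3h|_U$. Then
$$\|g\|_\infty\le(1+2t)^3\|h\|_{C^6},\qquad h|_U=\frac12\int_0^\infty\tau^2e^{-\tau}\,e^{\tau\Delta}g\,d\tau .$$

For $y\in U$, define $\psi_y\in L^2(U)$ by $\psi_y(u)=(4\pi\tau)^{-r/4}e^{-|u-y|^2/(8\tau)}$. Its square is the heat kernel, and $\langle\psi_y,\psi_z\rangle^2=e^{-|y-z|^2/(8\tau)}$. Consider the operator
$$A_\tau=\sum_{s\le t}\Big(a_s\,\psi_{y_s}\otimes\psi_{y_s}+\partial_{v_s}\psi_{y_s}\otimes\psi_{y_s}+\psi_{y_s}\otimes\partial_{v_s}\psi_{y_s}\Big),$$
where the derivatives are taken in $y$. It has rank at most $2t$. With $M_g$ denoting multiplication by $g$,
$$\Lambda(e^{\tau\Delta}g)=\operatorname{tr}(M_gA_\tau),\qquad\|\Lambda\|^2=\eta^2d\int_0^\infty\tau^3e^{-\tau}\|A_\tau\|_{\rm HS}^2\,d\tau .$$
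The rank bound gives $|\operatorname{tr}(M_gA_\tau)|\le\sqrt{2t}\,\|g\|_\infty\|A_\tau\|_{\rm HS}$. By Cauchy–Schwarz in $\tau$ and $\int_0^\infty\tau e^{-\tau}d\tau=1$,
$$|\Lambda(h)|\le\frac{\sqrt{2t}\,(1+2t)^3}{2\eta\sqrt d}\,\|\Lambda\|\,\|h\|_{C^6}.\qquad∎$$

### A.3 Proof of Lemma 4.8

The factor $F_j$ is constant where $|y-z|\le r_j$. Its derivatives of order $s$ are therefore at most $C_s(k/r_j)^s\le C_sk^{s(D+1)}$. A derivative counted in $\|T\|_{\rm mix}$ has total order at most $6m$, which gives the first bound.

Write $F_j(y,z)=\chi_j(e^{-|y-z|^2/r_j^2})$. The function $\chi_j:[0,1]\to[0,1]$ is locally constant outside $[e^{-4},e^{-1}]$, so its $s$-th derivative is at most $C_sk^s$. Integrating by parts, its $l$-th Chebyshev coefficient on $[0,1]$ has absolute value at most $\min\{2,C_s(k/l)^s\}$.

Let $P_j$ be its Chebyshev series truncated at degree $L$. By Markov's inequality for polynomials, the derivatives of order at most 12 of the $l$-th shifted Chebyshev polynomial are $O(l^{24})$. So for every $s\ge26$,
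$$\|\chi_j-P_j\|_{C^{12}[0,1]}\le C_sL^{25}(k/L)^s .$$
Since $k/L$ is a negative power of $d$ and $s$ is arbitrary, the left side is $d^{-\omega(1)}$.

Define $\widetilde T$ by replacing each $\chi_j$ in $T$ with $P_j$. Each edge receives at most 12 derivatives, and the corresponding derivatives of $e^{-|y-z|^2/r_j^2}$ are at most $d^C$. Hence $\|T-\widetilde T\|_{\rm mix}=d^{-\omega(1)}$.

The monomial coefficients of the $l$-th shifted Chebyshev polynomial have absolute sum at most $6^l$. Those of $P_j$ therefore have absolute sum at most $3\cdot6^L$. Each monomial has the representation
$$e^{-l|y-z|^2/r_j^2}=\mathbb E\,e^{\mathrm i\omega\cdot(y-z)},\qquad\omega\sim\mathcal N(0,2l\,r_j^{-2}I).$$
Multiply these representations over the $m$ edges, and let $\omega_v$ be the signed sum of the frequencies on the edges at $v$. This expresses $\mu$ as a combination of Gaussian laws, with coefficients of absolute sum at most $(3\cdot6^L)^m$. Under each of these laws, $\prod_v(1+|\omega_v|)^6$ has expectation at most $d^C$. ∎
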